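# Sample Size Limits of the *DD*-Classifier: Lower Bounds for All Affine Invariant Depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the *DD*-classifier attains the Bayes risk for two equally likely unimodal elliptical classes that differ only in location. We study this model as the dimension $d$ grows, with the separation fixed and the standardized radius of order $\sqrt d$. Our lower bounds hold for every affine invariant depth and every decision region built from a bounded number of monotone curves, even one chosen with knowledge of the two distributions. With $o(d^2)$ training observations the misclassification rate tends to $1/2$. With $O(d^2)$ observations it stays bounded away from the Bayes risk. For normal classes at Mahalanobis distance $\Delta$, with $n$ observations each and $d^2/n\to\kappa<\infty$, the smallest possible limit is $\Phi\{-\Delta^2/(2\sqrt{\Delta^2+\kappa})\}$, and the linear *DD*-classifier with Mahalanobis depth attains it. In contrast, under a fourth moment condition Fisher's rule attains the Bayes risk as soon as $n/d\to\infty$.

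Key words: Affine invariance, classification, data depth, *DD*-plot, elliptical distribution, high dimension, lower bound.

## 1 Introduction

A classifier that works on a planar summary of multivariate data is easy to fit and to inspect, but it can use only what the summary retains. The *DD*-classifier of Li, Cuesta-Albertos and Liu (2012) replaces an observation by its depths in two training samples, and separates the resulting points by a polynomial. Theorem 6 of that paper shows that, in fixed dimension, its misclassification rate converges to the Bayes risk for equally likely unimodal elliptical classes that differ only in location. In this paper we ask how far that theorem extends when the dimension $d$ grows with the sample sizes $m$ and $n$, and whether a better depth or a better curve would extend it further.

We allow any affine invariant function as the depth. We allow any decision region built from a bounded number of monotone curves, selected in any manner. Keeping the separation fixed and the standardized radius of order $\sqrt d$, we prove the following.

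1. For every unimodal elliptical family, the misclassification rate tends to $1/2$ if $m+n=o(d^2)$, and it stays away from the Bayes risk if $m+n=O(d^2)$.
2. For normal classes with $m$ and $n$ of order $d^2$, we find the smallest possible limiting misclassification rate. When $m=n$, it is attained by the original *DD*-classifier with Mahalanobis depth and a straight line.
3. Under a fourth moment condition the order $d^2$ is sharp. For $d\ll m,n\ll d^2$, Fisher's linear rule is then asymptotically Bayes, while all the rules above are asymptotically coin tosses.

Work on the *DD*-plot of Liu et al. (1999) and on the maximum depth rule of Ghosh and Chaudhuri (2005) has produced new separators (Lange et al., 2014) and new invariant coordinates that remain informative outside the convex hull of the sample (Hubert et al., 2017). The limitations discussed in this literature are mainly inconsistency for non-elliptical classes (see Paindaveine and Van Bever, 2015) and the degeneracy of particular depths in high dimensions (Dutta et al., 2011). The obstruction found here occurs inside the elliptical model and applies to all affine invariant coordinates at once.

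The closest quantitative results concern one rule in the normal model. It is classical that the error of the plug-in quadratic discriminant depends on $d^2/n$; see Raudys and Young (2004), and Wakaki (1990) and Fujikoshi (2019) for approximations of that error. Our upper bounds are calculations of this classical kind, and our contribution is the lower bounds. Other costs of affine equivariance were found by Tyler (2010) for samples of at most $d+1$ points, and by Chen and Cherapanamjeri (2023) for robust mean estimation. Haghifam et al. (2025, Appendix B) show that order $d$ normal observations are needed to estimate a Mahalanobis norm within a constant factor. We need a bound at relative precision $1/d$ that holds for every radial law, including laws concentrated in a thin shell. We know of no published lower bound for the *DD*-classifier that covers all affine invariant depths.

Section 2 defines the rules and the model. Section 3 describes the *DD*-plot in high dimensions. Section 4 contains the lower bounds, and Section 5 shows that they are sharp. Section 6 concludes, and the Appendix contains the proofs.

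## 2 Background Material on Depth and *DD*-rules

Let $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ be independent random samples from $F$ and $G$ on $\mathbb R^d$, $d\ge3$.

**Definition 2.1.** An *affine invariant depth* is a real Borel function $D(z;x_1,\dots,x_m)$ whose value is unchanged when the same nonsingular affine map is applied to all its arguments.

The sample Mahalanobis, half-space, simplicial and projection depths are examples. We assume no continuity, monotonicity or convexity.

Call a Borel set $S\subset\mathbb R^2$ *monotone* if, possibly after reversing one or both axes, $(u,v)\in S$ implies $[u,\infty)\times[v,\infty)\subset S$. Let $\mathcal C_k$ consist of the sets obtained from $k$ monotone sets by unions, intersections and complements. The region above any increasing curve belongs to $\mathcal C_1$. The region above a polynomial of degree $k_0$ belongs to $\mathcal C_{2k_0}$, with either order of the axes.

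**Definition 2.2.** A *DD-rule of order $k$* consists of two affine invariant depths $D_1,D_2$ and a jointly measurable random set $\hat C\in\mathcal C_k$. It assigns a new observation $Z$ to $G$ if
$$\big(D_1(Z;\mathbf X),\,D_2(Z;\mathbf Y)\big)\in\hat C,$$
and to $F$ otherwise. The triple $(\mathbf X,\mathbf Y,\hat C)$ is independent of $Z$ and its class.

The set $\hat C$ may depend on both samples, on further validation data, and on $F$ and $G$ themselves. The prior probabilities are equal throughout. We write $\mathrm{Err}$ for the unconditional misclassification probability of a rule, and $\mathrm{Err}^*$ for the Bayes risk.

We assume that $F$ and $G$ have densities
$$|\Sigma|^{-1/2}h\big((x-\mu_i)^T\Sigma^{-1}(x-\mu_i)\big),\quad i=1,2,\qquad h\text{ nonincreasing}.\tag{2.1}$$
Limits are taken as $d\to\infty$. The order $k$ and the separation $\Delta=|\Sigma^{-1/2}(\mu_2-\mu_1)|>0$ are fixed. Everything else, including $h$ and the depths, may vary with $d$. Let $\xi$ have density $h(|x|^2)$. We fix its scale by assuming
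$$\log\big(|\xi|/\sqrt d\big)=O_P(1).\tag{2.2}$$
This keeps $\mathrm{Err}^*$ away from $0$ and $1/2$. It holds for the normal, Cauchy and $t$ distributions, and for the uniform distribution on the ball of radius $\sqrt d$.

## 3 *DD*-plot in High Dimensions

By affine invariance we take $\Sigma=I_d$ and $\mu_2=-\mu_1=\Delta e/2$, where $|e|=1$. The letter $\theta$ always denotes a uniform random unit vector. Let $\xi$ be independent of the rule, and put
$$R_0=|\xi|,\qquad R_1=|\xi+\Delta e|.$$
The distances from a new observation to $\mu_1$ and $\mu_2$ are distributed as $(R_0,R_1)$ under $F$, and as $(R_1,R_0)$ under $G$. The Bayes rule chooses the nearer center. By (2.2), $\log(R_1/R_0)=O_P(1/d)$, so this choice requires very accurate distances.

Given the samples, let $\alpha_r$ be the law of $D_1(\mu_1+r\theta;\mathbf X)$, and let $\beta_r$ be the law of $D_2(\mu_2+r\theta;\mathbf Y)$. A sample depth can vary greatly over a sphere, and one might hope to exploit the joint variation of the two depths. Our first result shows that a *DD*-rule cannot.

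**Proposition 1** *Assume (2.1) and (2.2). For DD-rules of order $k$, put $\varphi(r,s)=(\alpha_r\otimes\beta_s)(\hat C)$. Then*
$$\mathrm{Err}=\tfrac12-\tfrac12E\{\varphi(R_1,R_0)-\varphi(R_0,R_1)\}+o(1).\tag{3.1}$$

For laws on the line, let $\|\alpha-\alpha'\|_*$ be the supremum of $|\alpha(I)-\alpha'(I)|$ over intervals $I$. Each horizontal or vertical section of a set $C\in\mathcal C_k$ is a union of at most $k+1$ intervals. Hence
$$|(\alpha\otimes\beta)(C)-(\alpha'\otimes\beta')(C)|\le(k+1)\big(\|\alpha-\alpha'\|_*+\|\beta-\beta'\|_*\big).\tag{3.2}$$
It remains to determine how fast $\alpha_r$ can change with $r$.

## 4 Lower Bounds for *DD*-rules

Arrange the centered observations and the point to be classified as the rows of a matrix. An invariant function depends on a matrix of full column rank only through its column space. The next lemma bounds what this space reveals about the length of one row, even when many other rows have exactly known lengths. Below, $c_0\ge1$ and $c$ are absolute constants, and $c$ may change from line to line.

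**Lemma 2** *Let $\theta_0,\dots,\theta_M,\zeta_1,\dots,\zeta_l$ be independent, with $M\ge c_0d$ and $l\ge0$. Suppose that the $\zeta_j$ have density $g^2$, where $g\ge0$ is radial, Lipschitz and compactly supported. Put $J=1+d^{-2}\int|x|^2|\nabla g|^2dx$. Let $P_r$ be the law of the column space of the matrix with rows $r\theta_0,\theta_1,\dots,\theta_M,\zeta_1,\dots,\zeta_l$. Then for all $r,s>0$ the total variation distance satisfies*
$$\mathrm{TV}(P_r,P_s)^2\le c\left\{\frac M{d^2}+\Big(M+\frac{lJd^2}M\Big)\log^2\frac rs\right\}.$$

Let $\omega_d(b)$ be the supremum of $E\|\alpha_r-\alpha_s\|_*$ over all affine invariant depths and all $r,s>0$ with $d|\log(r/s)|\le b$.

**Lemma 3** *Assume (2.1).*

*(a) If $m=o(d^2)$, then $\omega_d(b)\to0$ for every $b>0$.*

*(b) If $m=O(d^2)$, then $\lim_{b\downarrow0}\limsup_d\omega_d(b)=0$.*

The same statements hold for $\beta_r$ and $n$. They lead to our first main result.

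**Theorem 4** *Assume (2.1) and (2.2), and consider any sequence of DD-rules of order $k$.*

*(a) If $m+n=o(d^2)$, then $\mathrm{Err}\to1/2$.*

*(b) If $m+n=O(d^2)$, then $\liminf(\mathrm{Err}-\mathrm{Err}^*)>0$.*

For normal classes we can say more. Every affine invariant depth then behaves like a randomized function of a sample Mahalanobis distance.

**Lemma 5** *Let $F$ be normal and $m\ge2d$. There is a Markov kernel $\gamma$ from $(0,\infty)$ to $\mathbb R$, depending on $\mathbf X$, such that*
$$\sup_{r>0}E\|\alpha_r-\bar\alpha_r\|_*\to0,\qquad\text{where }\ \bar\alpha_r=\int\gamma(r^2/x,\cdot)\,P(\chi^2_{m-d+1}\in dx).$$

**Theorem 6** *Let $F=N(\mu_1,\Sigma)$ and $G=N(\mu_2,\Sigma)$. Suppose that $d^2/m\to\kappa_1$ and $d^2/n\to\kappa_2$ in $[0,\infty]$, and put $\sigma^2=4\Delta^2+2\kappa_1+2\kappa_2$. Every sequence of DD-rules of order $k$ satisfies*
$$\liminf\mathrm{Err}\ge\Phi(-\Delta^2/\sigma).\tag{4.1}$$

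The Bayes risk here is $\Phi(-\Delta/2)$. The bound equals $1/2$ if either sample size is $o(d^2)$, however large the other one is.

**Remark 7** Theorems 4 and 6 also hold when the depths are selected from a list of fixed length, for example by cross-validation. All approximations in the proofs are uniform over $\mathcal C_k$, so their errors can be summed over the list. Some restriction on $\hat C$ is necessary, however. A Borel injection of the barycentric coordinates of $z$ with respect to $X_1,\dots,X_{d+1}$ satisfies Definition 2.1. An unrestricted set $\hat C$ could decode it and reproduce the Bayes rule.

## 5 Sharpness of the Bounds

Let $\bar X$ and $S_X$ be the mean and covariance matrix of $\mathbf X$, and put $Q_X(z)=(z-\bar X)^TS_X^{-1}(z-\bar X)$. Define $Q_Y$ likewise. In this section we use the Mahalanobis depths $D_1=1/(1+Q_X)$ and $D_2=1/(1+Q_Y)$, and assign $Z$ to $G$ if $D_2>aD_1$. The linear *DD*-classifier of Li et al. (2012) chooses the slope $a$ to minimize the average of the two training error rates.

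**Theorem 8** *In the setting of Theorem 6, let $\kappa_1,\kappa_2<\infty$.*

*(a) The slope $a=\exp\{(\kappa_1-\kappa_2)/d\}$ gives $\mathrm{Err}\to\Phi(-\Delta^2/\sigma)$.*

*(b) With $\tau=(\kappa_1-\kappa_2)/2$, the linear DD-classifier satisfies*
$$\mathrm{Err}\to\tfrac12\Phi\Big(\frac{-\Delta^2+\tau}\sigma\Big)+\tfrac12\Phi\Big(\frac{-\Delta^2-\tau}\sigma\Big).$$
*It therefore attains (4.1) if and only if $\kappa_1=\kappa_2$.*

Table 1 evaluates the optimal limit in one case.

| $\lim d^2/n$ | 0 | 1 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Best *DD*-rule | 15.9 | 18.6 | 29.6 | 42.2 | 50.0 |

Table 1: Smallest limiting misclassification rate (in percent) for normal classes with $\Delta=2$ and $m=n$. The Bayes risk is 15.9%.

**Proposition 9** *Assume (2.1), (2.2), $E|\xi|^2=d$ and $E|\xi|^4=O(d^2)$.*

*(a) If $\min(m,n)/d^2\to\infty$, the slope $a=1$ gives $\mathrm{Err}-\mathrm{Err}^*\to0$.*

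*(b) If $\min(m,n)/d\to\infty$, Fisher's linear rule gives $\mathrm{Err}-\mathrm{Err}^*\to0$.*

Under these moment conditions, and with $m$ and $n$ of the same order, a Bayes consistent sequence of *DD*-rules of order $k$ thus exists if and only if $n/d^2\to\infty$.

## 6 Concluding Remarks

Fisher's rule is itself affine invariant, so invariance alone does not cause the gap between $d$ and $d^2$. The gap arises because each axis of the *DD*-plot is invariant separately and is computed from one class. In the normal model, Theorem 6 says that every such plot pays at least the price of estimating two covariance matrices, even if its depths estimate no parameters explicitly. Sharing information between the axes can remove this price. With the pooled covariance matrix in both Mahalanobis depths, the diagonal of the plot is exactly Fisher's rule.

Our results do not cover depths without affine invariance, such as the spatial depth or the random Tukey depth. Nor do they cover separators of unbounded complexity, such as nearest neighbor rules in the plot. For non-normal classes with samples of order $d^2$, we have shown that the excess risk is positive but have not determined its value.

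## 7 Appendix

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. We write $\mathcal W_d(\nu)$ for the Wishart law with $\nu$ degrees of freedom and identity scale. We use the following standard facts.

**(F1)** For symmetric $B$, $E(\theta^TB\theta)^2=\{(\operatorname{tr}B)^2+2\|B\|^2\}/\{d(d+2)\}$.

**(F2)** Let $f_1,f_2$ be Borel functions from the unit sphere to $[0,1]$, let $O$ be a Haar orthogonal matrix, and let $u,v$ be unit vectors. Then
$$|\operatorname{Cov}(f_1(Ou),f_2(Ov))|\le|u\cdot v|+(d-1)^{-1/2}.$$
Indeed, by the Funk–Hecke formula the covariance is $\sum_{j\ge1}\langle f_{1,j},f_{2,j}\rangle p_j(u\cdot v)$, where $f_{i,j}$ is the harmonic component of degree $j$. Laplace's representation is $p_j(x)=E(x+\mathrm i\sqrt{1-x^2}\,w)^j$, where $w$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (Müller, 1966). The base has modulus at most $\min(1,|x|+|w|)$, so $|p_j(x)|\le|x|+(d-1)^{-1/2}$. Now apply the Cauchy–Schwarz inequality to the sum.

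**(F3)** For each $d$-dimensional subspace $L\subset\mathbb R^N$, choose measurably an $N\times d$ matrix $Q_L$ whose columns form an orthonormal basis of $L$. A matrix $U$ with column space $L$ is uniquely $U=Q_LW^{1/2}O$, with $W$ positive definite and $O$ orthogonal. The rows of $U$ and $Q_L$, as column vectors, satisfy $u_i=O^TW^{1/2}q_i$. If $U$ has independent standard normal entries, then $L,W,O$ are independent and are uniform, $\mathcal W_d(N)$ and Haar, respectively. Consequently Lebesgue measure is a constant multiple of $(\det W)^{(N-d-1)/2}\,dW\,dL\,dO$.

**(F4)** Let $W\sim\mathcal W_d(\nu)$ with $\nu\ge d$, let $V$ be a fixed $d\times p$ matrix of rank $p$, and let $\Gamma=V^TV$. Then $V^TW^{-1}V=\Gamma^{1/2}w^{-1}\Gamma^{1/2}$ with $w\sim\mathcal W_p(\nu-d+p)$ (Muirhead, 1982, Theorem 3.2.11).

**(F5)** Let $x_1,\dots,x_N$, $N\ge d$, be independent and either all standard normal or all distributed as $\sqrt d\,\theta$. Then $\|N^{-1}\sum x_ix_i^T-I_d\|_{op}\le c\sqrt{d/N}$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1).

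**(F6)** As $\nu\to\infty$, the standardized versions of $\chi^2_\nu$ and $\log\chi^2_\nu$ converge to $N(0,1)$ in total variation, by Stirling's formula and Scheffé's lemma. Hence applying to them an independent affine map that tends to the identity in probability changes their conditional law by $o_P(1)$ in total variation.

**Proof of Proposition 1** We begin with a deterministic estimate. Let $\alpha,\beta$ be laws on the line and let $K\ge2$ be an integer. Cutting at the $j/K$ quantiles of $\alpha$ partitions the line into at most $K-1$ singletons and at most $K$ open intervals, each open interval having mass at most $1/K$. Do the same for $\beta$. The product partition has at most $4K^2$ cells.

Say that a set splits a cell if it contains some but not all of it. Consider a monotone set, with the axes oriented so that it is an upper set. It splits at most one cell in each singleton column, and the other side of that cell is an open interval. These cells have total $\alpha\otimes\beta$-mass at most $1/K$. The same is true for singleton rows. Among products of two open intervals it splits at most one on each increasing diagonal, with total mass at most $2/K$.

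Thus the cells split by a set in $\mathcal C_k$ have mass at most $4k/K$. Approximating the set from inside and outside by unions of cells gives, for every law $P$ on the plane,
$$\sup_{C\in\mathcal C_k}|P(C)-(\alpha\otimes\beta)(C)|\le\frac{4k}K+\sum_{\text{cells }I\times I'}|P(I\times I')-\alpha(I)\beta(I')|.\tag{7.1}$$

Under either class, given $|Z-\mu_1|=r$ and $|Z-\mu_2|=s$, the point $Z$ is uniform on a $(d-2)$-sphere. Let $P_{r,s}$ be the resulting law of its two depths, given the samples. Put $u=(Z-\mu_1)/r$ and $v=(Z-\mu_2)/s$. The numbers $u\cdot e$ and $v\cdot e$ are determined by $(r,s)$. We apply (7.1) to $P_{r,s}$, $\alpha_r$ and $\beta_s$.

Rotate $\mathbf X$ about $\mu_1$ by $O_1^T$ and $\mathbf Y$ about $\mu_2$ by $O_2^T$, where $O_1,O_2$ are independent Haar matrices. This preserves the law of the samples, and it leaves $\alpha_r$, $\beta_s$ and the cells unchanged. Condition on the unrotated samples. By invariance, the mass of a cell $I\times I'$ becomes $E_Z\{f_1(O_1u)f_2(O_2v)\}$, where
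$$f_1(x)=1\{D_1(\mu_1+rx;\mathbf X)\in I\},\qquad f_2(x)=1\{D_2(\mu_2+sx;\mathbf Y)\in I'\}.$$
Its mean over the rotations is $\alpha_r(I)\beta_s(I')$. Introduce an independent copy $(\tilde u,\tilde v)$ of $(u,v)$. The second moment is
$$E\big[\{\alpha_r(I)^2+\epsilon_1\}\{\beta_s(I')^2+\epsilon_2\}\big],$$
where $\epsilon_1$ is the covariance of $f_1(O_1u)$ and $f_1(O_1\tilde u)$ given $u,\tilde u$, and $\epsilon_2$ is defined likewise. Both factors lie in $[0,1]$. Also $E|u\cdot\tilde u|\le(u\cdot e)^2+(d-1)^{-1/2}$, and similarly for $v$. By (F2), the variance is at most
$$E|\epsilon_1|+E|\epsilon_2|\le(u\cdot e)^2+(v\cdot e)^2+4(d-1)^{-1/2}.$$
By (2.2), this bounded quantity tends to zero in probability when $(r,s)$ is drawn under either class. So the sum in (7.1) tends to zero in mean for each $K$. Letting $K\to\infty$, we may replace $P_{r,s}(\hat C)$ by $\varphi(r,s)$ in both error probabilities, which gives (3.1). ∎

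**Proof of Lemma 2** Multiplying row $0$ by a constant is a bijection of column spaces. We may therefore assume $r^2=1+t$ and $s^2=1-t$, where $|t|\le|\log(r/s)|$. We may also assume $|t|\le1/10$ and $M\le d^2/4$, since otherwise the bound is trivial. Put $N=M+1$ and $a=(N-d-1)/2$.

*Step 1: a density for the invariants.* Replace the first $N$ rows by independent vectors $u_0,\dots,u_M$, uniform on the thin shells
$$\big||u_i|^2-1-t\,1\{i=0\}\big|\le\varepsilon.$$
Let $v_\varepsilon(t)$ be the volume of the product of these shells. As $\varepsilon\to0$,
$$\frac{v_\varepsilon(0)}{\sqrt{v_\varepsilon(t)v_\varepsilon(-t)}}\to(1-t^2)^{-(d-2)/4}\ge1.\tag{7.2}$$
Write the matrix of these rows as $U=Q_LW^{1/2}O$, and put $y_j=W^{-1/2}O\zeta_j$. The column space of the whole matrix is a function of $(L,y_1,\dots,y_l)$. Given $U$, the $y_j$ are independent with density $p_W(y)=(\det W)^{1/2}g^2(W^{1/2}y)$. Since $|u_i|^2=q_i^TWq_i$, the shell conditions say that $W$ belongs to
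$$A_t(L)=\big\{W\text{ symmetric}:\ |q_i^TWq_i-1-t\,1\{i=0\}|\le\varepsilon\text{ for }0\le i\le M\big\}.$$
By (F3), the density of $(L,y_1,\dots,y_l)$ is
$$\pi_t(L,y)=\frac{c_{N,d}}{v_\varepsilon(t)}\int_{A_t(L)\cap\{W>0\}}(\det W)^a\prod_jp_W(y_j)\,dW.$$

*Step 2: translating $W$.* Since $N\le d(d+1)/2$, the matrices $q_iq_i^T$ are almost surely linearly independent. Let $V$ be the symmetric matrix of least Frobenius norm satisfying
$$q_i^TVq_i=1\{i=0\},\qquad0\le i\le M.$$
This matrix depends only on $L$, and $A_{\pm t}(L)=A_0(L)\pm tV$. Substitute $W\pm tV$ for $W$ in $\pi_{\pm t}$. Then keep only those $W>0$ for which
$$B=tW^{-1/2}VW^{-1/2}$$
satisfies $\|B\|<1/2$. The Cauchy–Schwarz inequality in $W$, followed by integration over $y$ and $L$, gives
$$\int\sqrt{\pi_t\pi_{-t}}\ge\frac{v_\varepsilon(0)}{\sqrt{v_\varepsilon(t)v_\varepsilon(-t)}}\,E_\varepsilon\Big[1\{\|B\|<\tfrac12\}\det(I_d-B^2)^{a/2}\varrho(B)^l\Big].\tag{7.3}$$
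Here $E_\varepsilon$ refers to rows uniform on the shells with $t=0$, and $\varrho(B)=\int\sqrt{p_{I_d+B}\,p_{I_d-B}}$. This step is modeled on the log-concavity of marginals (Prékopa, 1973). The linear system for $V$ is of the kind met in ellipsoid fitting (Saunderson et al., 2012).

For $\|B\|<1/2$ we have $\det(I_d-B^2)^{a/2}\ge(1-\|B\|^2)^N\ge1-N\|B\|^2$. To bound $\varrho$, put $H=\operatorname{artanh}B$ and consider the unitary group $T_xg(y)=e^{x\operatorname{tr}H/2}g(e^{xH}y)$ on $L^2(\mathbb R^d)$. A change of variables gives $1-\varrho(B)=\frac12\|T_1g-g\|_2^2$. Integrating the generator, and using (F1) and the radial symmetry of $g$, we obtain
$$\|T_1g-g\|_2\le\big\|\tfrac12(\operatorname{tr}H)g+\nabla g\cdot Hy\big\|_2\le\tfrac12|\operatorname{tr}H|+\sqrt{J\{(\operatorname{tr}H)^2+2\|H\|^2\}}.$$
Moreover $\|H\|\le2\|B\|$ and $|\operatorname{tr}H-\operatorname{tr}B|\le\|B\|$. The integrand in (7.3) is therefore at least
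$$\Psi(U)=1\{\|B\|<\tfrac12\}\Big(1-N\|B\|^2-clJ\{(\operatorname{tr}B)^2+\|B\|^2\}\Big)_+.$$

The eigenvalues of $B$ do not depend on the choice of $Q_L$. They are continuous on the open set where $U$ has rank $d$ and the $u_iu_i^T$ are linearly independent. Setting $\Psi=0$ elsewhere makes $\Psi$ lower semicontinuous.

Now let $\varepsilon\to0$. The laws of the column spaces converge weakly, and total variation is lower semicontinuous under weak convergence. Using $\mathrm{TV}^2\le2(1-\int\sqrt{\pi_t\pi_{-t}})$, (7.2) and the Portmanteau theorem, we get
$$\mathrm{TV}(P_r,P_s)^2\le2\{1-E\Psi(U)\},\tag{7.4}$$
where the rows $u_0,\dots,u_M$ of $U$ are now independent uniform unit vectors.

*Step 3: the size of $B$.* In the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto the span of $u_1u_1^T,\dots,u_Mu_M^T$. Summing (F1) over an orthonormal basis of this span gives
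$$E\|\Pi(u_0u_0^T)\|^2=\frac{E\|\Pi I_d\|^2+2M}{d(d+2)}\le\frac{3M}{d^2}.$$
So with probability at least $1-6M/d^2$, the residual $u_0u_0^T-\Pi(u_0u_0^T)$ has squared norm at least $1/2$. Dividing the residual by its squared norm gives a matrix $V_0$ with $u_i^TV_0u_i=1\{i=0\}$ and $\|V_0\|\le\sqrt2$.

By (F5), if $c_0$ is large enough, then with probability at least $1-2e^{-d}$,
$$\|(d/N)U^TU-I_d\|_{op}\le c\sqrt{d/N}\le\tfrac12.$$
Suppose that both events occur. Then $W=OU^TUO^T$ has condition number at most $3$. The matrix $W^{1/2}OV_0O^TW^{1/2}$ solves the system defining $V$, so $\|V\|\le\sqrt2\,\lambda_{\max}(W)$. Hence $\|B\|\le3\sqrt2\,|t|<1/2$.

Next, $\operatorname{tr}(BW)=t\operatorname{tr}V=t\sum_iq_i^TVq_i=t$. It follows that
$$|\operatorname{tr}B|\le|t|d/N+\|B\|\,\|(d/N)W-I_d\|\le c|t|d/\sqrt M.$$
Thus $1-\Psi(U)\le ct^2(M+lJd^2/M)$ outside an event of probability at most $6M/d^2+2e^{-d}\le cM/d^2$. The lemma follows from (7.4). ∎

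**Proof of Lemma 3** Fix an integer $p$. Draw $p$ independent uniform points on the sphere of radius $r$ about $\mu_1$, and $p$ more on the sphere of radius $s$. Let $T\in[0,1]$ be the $\|\cdot\|_*$-distance between the empirical laws of $D_1(\cdot;\mathbf X)$ on the two groups. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given $\mathbf X$, yields
$$E\|\alpha_r-\alpha_s\|_*\le E_{r,s}T+c/\sqrt p,\qquad E_{r,r}T\le c/\sqrt p.$$
After centering at $\mu_1$, the statistic $T$ is a linearly invariant function of $m+2p$ vectors. It remains one if some vectors are multiplied by fixed positive constants, or if unused vectors are added. We pass from $E_{r,r}T$ to $E_{r,s}T$ by changing $p$ radii one at a time, and apply Lemma 2 to each change.

(a) Condition on all the lengths $|X_i-\mu_1|$. Take $l=0$ and $M=\max(m+2p,\lceil c_0d\rceil)=o(d^2)$. Then
$$\omega_d(b)\le c/\sqrt p+cp\{(1+b^2)M/d^2\}^{1/2}.$$
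Let $d\to\infty$ and then $p\to\infty$.

(b) Suppose that $m\le\kappa d^2$. The upper level sets of $h(|x|^2)$ are balls. We may therefore write
$$\xi=\rho\eta,\qquad\eta\text{ uniform on the unit ball},\quad\rho>0\text{ independent of }\eta,\tag{7.5}$$
and likewise $X_i-\mu_1=\rho_i\eta_i$. For $0<\lambda<1/2$, put $\psi(x)=\min\{1,d(1-|x|)_+/\lambda\}$. Then $E\psi^2(\eta)\ge(1-\lambda/d)^d\ge1-\lambda$. So the law of $\eta$ is a mixture of the density $g^2\propto\psi^2$, with weight at least $1-\lambda$, and another spherical law.

The gradient of $\psi$ has length $d/\lambda$ on a shell of relative volume at most $\lambda$, and it vanishes elsewhere. Hence $J\le1+2/\lambda\le3/\lambda$.

Condition on the $\rho_i$, on the mixture components of the $\eta_i$, and on the lengths of the $\eta_i$ from the second component. By Chebyshev's inequality, with probability tending to one there are at most $2\lambda\kappa d^2-2p$ of the latter. Lemma 2 with $M=\lceil2\lambda\kappa d^2\rceil$ and $l\le\kappa d^2$ gives
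$$\limsup_d\omega_d(b)\le c/\sqrt p+cp\{\lambda\kappa+b^2(\lambda\kappa+\lambda^{-2})\}^{1/2}.$$
Let $b\to0$, then $\lambda\to0$, and then $p\to\infty$. ∎

**Proof of Theorem 4** Put $\vartheta=\varphi(R_1,R_0)-\varphi(R_0,R_1)\in[-1,1]$ and $\ell=d\log(R_1/R_0)$. Let $\omega_d$ now be the larger of the two moduli, for $\mathbf X$ and for $\mathbf Y$. Represent $\xi$ as in (7.5), with $(\rho,\eta)$ independent of the rule. By (3.2),
$$E(|\vartheta|\mid\rho,\eta)\le2(k+1)\omega_d(b)\quad\text{on }\{|\ell|\le b\}.\tag{7.6}$$
Since $\ell=O_P(1)$, part (a) follows from (3.1) and Lemma 3(a).

For (b), note that $\xi$ is uniform on $\{R_0\le\rho\}$ given $\rho$. The map $\xi\mapsto-\xi-\Delta e$ preserves volume and interchanges $R_0$ and $R_1$. Any antisymmetric function of $(R_0,R_1)$ therefore integrates to zero over $\{R_0\le\rho,\ R_1\le\rho\}$. Applying this to $\vartheta$ and to $\operatorname{sign}(R_1-R_0)$ gives
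$$E\vartheta=E[\vartheta\,1\{R_1>\rho\}],\qquad\mathrm{Err}^*=P(R_1<R_0)=\tfrac12-\tfrac12P(R_1>\rho).$$
By (3.1),
$$\mathrm{Err}-\mathrm{Err}^*=\tfrac12E\big[(1-\vartheta)1\{R_1>\rho\}\big]+o(1).$$
Using Lemma 3(b), choose $b>0$ so that the bound in (7.6) is eventually below $1/2$. Since $1-\vartheta\ge0$,
$$\mathrm{Err}-\mathrm{Err}^*\ge\tfrac14P\{d\log(\rho/R_0)<\ell<b\}+o(1).\tag{7.7}$$

The variable $\mathcal E=d\log(\rho/R_0)=-d\log|\eta|$ is standard exponential. With $\theta=\eta/|\eta|$ and $\Lambda=\Delta\sqrt d/\rho$,
$$\ell=\frac d2\log\Big(1+\frac{2\Delta\,\xi\cdot e+\Delta^2}{|\xi|^2}\Big)=\Lambda\sqrt d\,\theta\cdot e+\frac{\Lambda^2}2+o_P(1).$$
The variables $\mathcal E,\theta,\Lambda$ are independent, and $\log\Lambda=O_P(1)$ by (2.2). Every subsequence thus has a further subsequence on which $\Lambda$ converges in law to some $\Lambda_\infty\in(0,\infty)$. Along it, the lower limit of the probability in (7.7) is at least
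$$P\{\mathcal E<\Lambda_\infty N_0+\Lambda_\infty^2/2<b\}>0,$$
where $N_0$ is an independent standard normal variable. This proves (b). ∎

**Proof of Lemma 5** Apply (F3) to the matrix with rows $X_i-\mu_1$, and put $A=W^{-1/2}O$. By invariance,
$$D_1(\mu_1+z;\mathbf X)=D_L(Az),\qquad\text{where }D_L(y)=D_1(y;q_1,\dots,q_m).$$
The matrix $A$ is independent of $L$. Its law is invariant under orthogonal multiplication on either side, and $(A^TA)^{-1}\sim\mathcal W_d(m)$. Condition on $L$ from now on, and let $\gamma(x,\cdot)$ be the law of $D_L(\sqrt x\,\theta)$. For a unit vector $u$, the direction of $Au$ is uniform and independent of its length. Also $|Au|^{-2}\sim\chi^2_{m-d+1}$ by (F4). Hence $E\alpha_r=\bar\alpha_r$.

Fix an interval $I$ and orthogonal unit vectors $u_1,u_2$. Put $f(u)=1\{D_L(rAu)\in I\}$ and $x_i=r^2|Au_i|^2$. Replacing $A$ by $AO_1$, with $O_1$ an independent Haar matrix, and applying (F2) gives
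$$|Ef(u_1)f(u_2)-E\alpha_r(I)^2|\le(d-1)^{-1/2}.$$
Replacing $A$ by $O_1A$ instead gives
$$|Ef(u_1)f(u_2)-E\gamma(x_1,I)\gamma(x_2,I)|\le E|\hat\rho|+(d-1)^{-1/2},$$
where $\hat\rho$ is the cosine of the angle between $Au_1$ and $Au_2$.

By (F4), the Gram matrix of these two vectors is $w^{-1}$, with $w\sim\mathcal W_2(\nu)$ and $\nu=m-d+2$. Thus
$$\hat\rho=-\frac{w_{12}}{\sqrt{w_{11}w_{22}}},\qquad x_i=\frac{r^2}{(1-\hat\rho^2)w_{ii}}.$$
Here $w_{11},w_{22},\hat\rho$ are independent, $w_{ii}\sim\chi^2_\nu$, and $E\hat\rho^2=1/\nu$. Since $\sqrt\nu\hat\rho^2\to0$ in probability, (F6) shows that $(x_1,x_2)$ is within $o(1)$ in total variation of the independent pair $(r^2/w_{11},r^2/w_{22})$. This distance does not depend on $r$.

It follows that $\operatorname{Var}\alpha_r(I)\to0$ uniformly in $r$, $I$ and $L$. Finally, partition the line at the $j/K$ quantiles of $\bar\alpha_r$, as in the proof of Proposition 1. Then
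$$\|\alpha_r-\bar\alpha_r\|_*\le2/K+\sum_{\text{cells }I}|\alpha_r(I)-\bar\alpha_r(I)|.$$
Take expectations, let $d\to\infty$, and then let $K\to\infty$. ∎

**Proof of Theorem 6** Adding observations that a depth ignores preserves affine invariance. An infinite $\kappa_i$ can therefore be replaced by an arbitrarily large finite one. If $\kappa_1=\kappa_2=0$, the bound is the Bayes risk. By symmetry, we may assume $0<\kappa_1<\infty$ and $0\le\kappa_2<\infty$.

By Lemma 5 and (3.2), we may replace $\alpha_r,\beta_s$ by $\bar\alpha_r,\bar\beta_s$ in (3.1). Given the samples and $\hat C$, the resulting expression is the error of a randomized test based on
$$\big(|Z-\mu_1|^2/V_1,\ |Z-\mu_2|^2/V_2\big).\tag{7.8}$$
Here $V_1,V_2$ are new independent chi-square variables with $\nu_1=m-d+1$ and $\nu_2=n-d+1$ degrees of freedom. Thus $\mathrm{Err}\ge\frac12(1-\delta_d)+o(1)$, where $\delta_d$ is the total variation distance between the laws of (7.8) under $F$ and $G$.

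Put $y=Z\cdot e\sim N(\mp\Delta/2,1)$, with the upper sign for $F$. The variable $S=|Z|^2-y^2$ is $\chi^2_{d-1}$ and independent of $y$. Put $\epsilon_i=-d\log(V_i/\nu_i)$. Then $\epsilon_i$ converges in law to $N(0,2\kappa_i)$, and for $i=1$ it does so in total variation. The pair (7.8) is a one-to-one function of
$$H=d\log\frac{S+(y+\Delta/2)^2}{S+(y-\Delta/2)^2}+\epsilon_1-\epsilon_2,\qquad T=\{S+(y-\Delta/2)^2\}\exp(\epsilon_2/d).$$

The first term of $H$ is $2\Delta y+o_P(1)$. Condition on $(y,S,\epsilon_2)$ and apply (F6) to $\epsilon_1$. This shows that replacing $H$ by $H_0=2\Delta y+\epsilon_1-\epsilon_2$ changes the joint law by $o(1)$ in total variation. Next condition on $(y,\epsilon_1,\epsilon_2)$ and apply (F6) to $S$. This shows that replacing $T$ by $S$ also changes it by $o(1)$.

The variable $S$ is independent of $H_0$ and has the same law in both classes. The variable $H_0$ converges in law to $N(\mp\Delta^2,\sigma^2)$. The convergence holds in total variation because $H_0$ has the independent normal summand $2\Delta y$. Hence $\delta_d\to1-2\Phi(-\Delta^2/\sigma)$, which proves (4.1). ∎

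**Proof of Theorem 8** Let $z_1,z_2$ be two new observations from one class, or two distinct members of one training sample. Put
$$x_j=z_j-\mu_1,\qquad b=\bar X-\mu_1,\qquad S=m^{-1}\sum_i(X_i-\mu_1)(X_i-\mu_1)^T.$$
We take $S_X=S-bb^T$; the divisor $m-1$ would change $Q_X(z_j)$ by $o_P(1)$. Both $|b|$ and $\|S-I_d\|_{op}$ are $O_P(d^{-1/2})$, the latter by (F5). Also $x_j\cdot b=o_P(1)$. Hence $x_j^TS^{-1}b$ and $b^TS^{-1}b$ are $o_P(1)$, and the Sherman–Morrison formula gives
$$Q_X(z_j)=x_j^TS^{-1}x_j+o_P(1).$$

Let $V=(x_1,x_2)$ and $\Gamma=V^TV$, so that $\Gamma/d\to I_2$ in probability. Let $W$ be $mS$ with the terms of $z_1,z_2$ removed if they belong to $\mathbf X$. By (F4),
$$K:=V^TW^{-1}V=\Gamma^{1/2}w^{-1}\Gamma^{1/2},$$
where $w$ is independent of $V$ and Wishart with $m-d+O(1)$ degrees of freedom. By the central limit theorem, $d(mw^{-1}-I_2)$ has a normal limit whose diagonal entries are independent $N(\kappa_1,2\kappa_1)$. The matrix $mK-\Gamma$ differs from $d(mw^{-1}-I_2)$ by $o_P(1)$.

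If $z_1,z_2$ are not in $\mathbf X$, then $V^TS^{-1}V=mK$. If they are, then
$$V^TS^{-1}V=mK(I_2+K)^{-1}=mK-\kappa_1I_2+o_P(1).$$
The same analysis applies to $Q_Y$, with an independent Wishart matrix.

Now put $H=d\log(D_2/D_1)$, so that $H(z_j)=Q_X(z_j)-Q_Y(z_j)+o_P(1)$. We have $|z-\mu_1|^2-|z-\mu_2|^2=2\Delta\,z\cdot e$. Therefore $H(z_1)$ and $H(z_2)$ are asymptotically independent and normal, with variance $\sigma^2$ and the following mean:

| New, from $F$ | New, from $G$ | In $\mathbf X$ | In $\mathbf Y$ |
|---|---|---|---|
| $-\Delta^2+2\tau$ | $\Delta^2+2\tau$ | $-\Delta^2-\kappa_2$ | $\Delta^2+\kappa_1$ |

The line of slope $a$ assigns $Z$ to $G$ when $H(Z)>t$, where $t=d\log a$, or $t=-\infty$ if $a\le0$. Taking $t=2\tau$ proves (a).

For (b), exchangeability and pairwise asymptotic independence show that the two empirical distribution functions of $H$ converge in probability at each point. Their limits are continuous, so the convergence is uniform. The training error thus converges uniformly in $t$ to
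$$\tfrac12\Phi\{(-\Delta^2-\kappa_2-t)/\sigma\}+\tfrac12\Phi\{(t-\Delta^2-\kappa_1)/\sigma\}.$$
On $[-\infty,\infty]$ this function has its unique minimum at $t=\tau$. The fitted threshold therefore tends to $\tau$ in probability. Slutsky's theorem and the first two columns of the table give the stated limit. As a function of $\tau$ for fixed $\sigma$, that limit is uniquely minimized at $0$. ∎

**Proof of Proposition 9** The Bayes rule is given by the sign of $Z\cdot e$. By (2.2), the laws of $Z\cdot e$ are tight and their limit points have no atoms. It therefore suffices to show that each discriminant equals a fixed positive multiple of $Z\cdot e$ plus $o_P(1)$. Define $S$ and $b$ as in the preceding proof, and note that $E|b|^2=d/m$.

(a) Both $E\|S-I_d\|^2$ and $\operatorname{Var}(\operatorname{tr}S)$ are at most $E|\xi|^4/m\to0$. Hence $B=S_X^{-1}-I_d$ satisfies $\|B\|=o_P(1)$ and $\operatorname{tr}B=o_P(1)$. Write $Z-\bar X=\xi+v$, where $\xi$ is independent of $(v,B)$ and $|v|=O_P(1)$. By (F1), $\xi^TB\xi=o_P(1)$. The term $v^TB\xi$ has conditional variance $|Bv|^2=o_P(1)$, and $v^TBv=o_P(1)$. Thus
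$$Q_X(Z)=|Z-\bar X|^2+o_P(1)=|Z-\mu_1|^2+o_P(1).$$
The same argument applies to $Q_Y$, so $Q_X(Z)-Q_Y(Z)=2\Delta\,Z\cdot e+o_P(1)$.

(b) The vector $\xi$ is isotropic and its one-dimensional marginals have uniformly bounded fourth moments. For such vectors, $\lambda_{\min}(S)\ge1-O_P(\sqrt{d/m})$ (Oliveira, 2016). Also $E|(S-I_d)e|^2\le E|\xi|^4/(dm)\to0$. The same bounds hold for $\mathbf Y$. Hence the pooled covariance matrix $S_p$ satisfies $\|S_p^{-1}\|_{op}=O_P(1)$ and $|(S_p-I_d)e|=o_P(1)$.

Both sample means are consistent in Euclidean norm. It follows that $|S_p^{-1}(\bar Y-\bar X)-\Delta e|=o_P(1)$ and $|\bar X+\bar Y|=o_P(1)$. Since $Z$ is independent of the samples and has identity covariance in each class, Fisher's discriminant satisfies
$$(\bar Y-\bar X)^TS_p^{-1}\{Z-(\bar X+\bar Y)/2\}=\Delta\,Z\cdot e+o_P(1).\qquad∎$$

## References

Chen, Z. and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

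Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. *Bernoulli*, **17**, 1420–1434.

Fujikoshi, Y. (2019). Computable error bounds for asymptotic approximations of the quadratic discriminant function. Technical Report 19-06, Hiroshima University.

Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scandinavian Journal of Statistics*, **32**, 327–350.

Haghifam, M., Smith, A. and Ullman, J. (2025). The sample complexity of membership inference and privacy auditing. arXiv:2508.19458.

Hubert, M., Rousseeuw, P. J. and Segaert, P. (2017). Multivariate and functional classification using depth and distance. *Advances in Data Analysis and Classification*, **11**, 445–466.

Lange, T., Mosler, K. and Mozharovskyi, P. (2014). Fast nonparametric classification based on data depth. *Statistical Papers*, **55**, 49–69.

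Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). *DD*-classifier: Nonparametric classification procedure based on *DD*-plot. *Journal of the American Statistical Association*, **107**, 737–753.

Liu, R. Y., Parelius, J. M. and Singh, K. (1999). Multivariate analysis by data depth: Descriptive statistics, graphics and inference. *Annals of Statistics*, **27**, 783–840.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Müller, C. (1966). *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli*, **21**, 62–82.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

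Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: A review of the former Soviet Union literature. *Journal of Multivariate Analysis*, **89**, 1–35.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, **33**, 1395–1416.

Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets. *Statistics & Probability Letters*, **80**, 1409–1413.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wakaki, H. (1990). Comparison of linear and quadratic discriminant functions. *Biometrika*, **77**, 227–229.
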